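\documentclass[12pt,reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Sharp uniform bounds for SV-PINNs]{Sharp uniform bounds for the empirical stochastically weak norm, and optimal rates for stochastic variational PINNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

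\begin{abstract}
Stochastic variational physics-informed neural networks (SV-PINNs) minimise the mean square of the pairings of a residual with $N$ random test functions, computed on a grid of mesh size $h$. Marcondes proved that, for one fixed residual in $H^2$ and $d\le3$, this loss approximates a squared $H^{-1}$ norm with expected error $O(h^{2-d/2}+N^{-1/2})$, and left open a bound that is uniform over the trial class. We prove that, in every dimension and for every $s>d/2$, the expected supremum of the error over the unit ball of $H^s$ has the exact order $h^{\min\{s,2\}}+N^{-1/2}$. This is the coarsest case of a two-sided estimate that determines the error at each frequency scale. At the finest scale the estimate shows that the loss is equivalent to the squared $H^{-1}$ norm, for all residuals at once, up to the remainder $\rho^2\nm{R}_{H^s}^2$ with $\rho=h^s+N^{-(s+1)/d}$. It follows that SV-PINNs with an explicit penalty on the weights converge, and that on a Sobolev class of solutions they attain the rate $\rho$, which no method using the same data can improve. We also treat Lipschitz domains and non-Gaussian test functions.
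\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

Let $L$ be a second-order linear elliptic operator on $\Omega=(0,1)^d$, and consider
\begin{equation}\label{bvp}
Lu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.
\end{equation}
If $L:H_0^1(\Omega)\to H^{-1}(\Omega)$ is an isomorphism, the $H^1$ error of a trial function $v$ is comparable to the $H^{-1}$ norm of its residual $R_v=Lv-f$. Physics-informed neural networks (PINNs) \cite{raissi} replace this norm by a discrete $L^2$ norm, and variational PINNs \cite{kharazmi} test the residual against a fixed finite family. Marcondes \cite{marcondes} proposed to test it against the random series
\[
\Phi=\sum_k(1+\lambda_k)^{-1/2}\,w_k\,\phi_k,
\]
where $(\lambda_k,\phi_k)$ are the Dirichlet eigenpairs of $-\Delta$ and the $w_k$ are independent, centred and of unit variance. He showed that the \emph{stochastically weak norm}, with square $Q(R)=\nm{R}_\Phi^2=\E|R(\Phi)|^2$, is equivalent to the $H^{-1}$ norm.

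SV-PINNs are trained with the computable version
\[
Q_{h,N}(R)=\frac1N\sum_{i=1}^N\ip{R}{\varphi_i}_h^2 .
\]
Here $\ip{\cdot}{\cdot}_h$ is the trapezoid rule with mesh size $h$, and the $\varphi_i$ are independent Gaussian samples of a discretisation of $\Phi$; see Section \ref{sec_def}. The main error estimate of \cite{marcondes}, Theorem 5.1 there, is
\begin{equation}\label{old}
\E\,|Q_{h,N}(R)-Q(R)|\le C\big(h^{2-d/2}+N^{-1/2}\big)\nm{R}_{H^2}^2,\qquad d\le3 .
\end{equation}
The residual in \eqref{old} must be chosen before the test functions are drawn, so the estimate does not apply to a trained network. A version that is uniform over the trial class is singled out in \cite[Sections 5.1 and 10]{marcondes} as the central open problem, and the convergence of SV-PINNs is left open with it.

\subsection{Uniform approximation and empirical norm equivalence}

We show that, for all $d\ge1$ and $s>d/2$,
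\begin{equation}\label{new1}
\E\sup_{\nm{R}_{H^s}\le1}|Q_{h,N}(R)-Q(R)|\asymp h^{\min\{s,2\}}+N^{-1/2}.
\end{equation}
Thus, under the hypotheses of \eqref{old}, the supremum can be moved inside the expectation and $h^{2-d/2}$ can be replaced by $h^2$.

Although \eqref{new1} is sharp, it would only give the rate $h+N^{-1/4}$, at best, for the error of a minimiser. The residuals that matter have small $Q(R)$, and for them the loss is much more accurate. To measure this we introduce a frequency scale $\kappa$. Our main result, Theorem \ref{main}, states that for $1\le\kappa\le h^{-s/(s+1)}$,
\begin{equation}\label{new2}
\E\sup_{R\neq0}\frac{|Q_{h,N}(R)-Q(R)|}{Q(R)+\kappa^{-2(s+1)}\nm{R}_{H^s}^2}
\asymp(h\kappa)^2+h^s\kappa^{s+1}+\sqrt{\frac{\kappa^d}{N}}+\frac{\kappa^d}{N}.
\end{equation}
The case $\kappa=1$ is \eqref{new1}. Taking instead the largest $\kappa$ for which the right-hand side is small gives an empirical norm equivalence. Put
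\begin{equation}\label{rho}
\rho=h^s+N^{-(s+1)/d}.
\end{equation}
Then, with probability at least $1-e^{-c_\epsilon N}$,
\begin{equation}\label{new3}
|Q_{h,N}(R)-Q(R)|\le\epsilon\,Q(R)+C_\epsilon\,\rho^2\nm{R}_{H^s}^2\quad\text{for all }R\in H^s(\Omega).
\end{equation}

\subsection{Related work}

The closest earlier result is \eqref{old}, and we know of no subsequent improvement of it. Deterministic approximations of the dual norm underlie the Deep Fourier Residual method \cite{taylor} and robust variational PINNs \cite{rojas}. The effect of quadrature on variational PINNs is studied in \cite{berrone}, and the part of the residual missed by a discrete test space is estimated a posteriori in \cite{fuhrer}. In model reduction, Gaussian vectors are used to estimate error norms \cite{smetana} and to sketch minimal residual problems \cite{balabanov}, with guarantees for finite sets and for low-dimensional subspaces of an already discretised problem.

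Each term of $\rho$ has a known counterpart. The rate $h^s$ is the optimal rate for recovering an $H^s$ function in $H^{-1}$ from about $h^{-d}$ point values; see Vyb\'iral \cite{vybiral} and Bonito, DeVore, Petrova and Siegel \cite{bonito}. The latter attain it with PINN losses based on discrete Lebesgue norms. Like classical sampling inequalities \cite{arcangeli}, such losses control the $H^{-1}$ norm from one side, whereas \eqref{new3} is two-sided. The rate $N^{-(s+1)/d}$ is the order of the Gelfand widths of the unit ball of $H^s$ in $H^{-1}$. Hinrichs, Krieg, Novak, Prochno and Ullrich \cite{hinrichs} proved that Gaussian information attains this order on ellipsoids whose semi-axes decay polynomially with exponent above $1/2$. Their result accounts for this term when integrals are exact. Here the functionals act on grid values, and aliasing has to be controlled along with sampling.

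The probabilistic tool behind \eqref{new2} is the theorem of Koltchinskii and Lounici \cite{kl} on sample covariance operators. Our work lies in choosing the norm in which to apply it, and in determining the bias and the effective rank in that norm. For non-Gaussian test functions we use Mendelson's small-ball method \cite{mendelson}. Doum\`eche, Biau and Boyer \cite{doumeche} showed that standard PINNs can overfit their collocation points and that a vanishing penalty on the weights prevents this. Section \ref{sec_conv} follows the same principle.

\subsection{Main contributions}

\begin{itemize}
\item We prove \eqref{new2}, with a tail bound, in every dimension and over the whole range $s>d/2$ in which grid values are defined (Theorem \ref{main}). It contains the sharp uniform version of \eqref{old} (Corollary \ref{cor_uniform}).
\item We prove \eqref{new3} and show that its remainder is optimal (Corollary \ref{cor_equiv}).
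\item We deduce quasi-optimality for arbitrary trial classes (Theorem \ref{oracle}). For the architecture of \cite{marcondes} with a penalty on the weights, we obtain convergence and a minimax optimal rate (Corollary \ref{cor_net} and Proposition \ref{minimax}).
\item We extend \eqref{new3} to Lipschitz domains, and the convergence results to coefficients $w_k$ with only two moments (Section \ref{sec_gen}).
\end{itemize}

\subsection{Comments}

For a residual with $\nm{R}_{H^s}\le\kappa^{s+1}\nm{R}_\Phi$, estimate \eqref{new2} bounds the \emph{relative} error of the loss. The term $(h\kappa)^2$ is the consistency error of a second-order discretisation at frequency $\kappa$. The term $h^s\kappa^{s+1}$ comes from high frequencies that the grid confuses with the lowest one. The remaining terms are the cost of estimating a covariance matrix of dimension $\kappa^d$ from $N$ samples.

A small relative error is harmless in a minimisation problem. This is why a second-order rule can give solutions of accuracy $h^s$ for arbitrarily large $s$. Moreover, with $N_c\asymp h^{-d}$ collocation points, the number of test functions needed for this accuracy has order $N_c^{s/(s+1)}$. They therefore need not span the space of grid functions; compare \cite[Section 4.5]{marcondes}.

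\subsection{Paper structure}

Section \ref{sec_def} fixes the notation. Section \ref{sec_main} contains the main theorem, and Section \ref{sec_conv} applies it to SV-PINNs. Extensions are proved in Section \ref{sec_gen} and limitations are discussed in Section \ref{sec_dis}. The quadrature estimates, which do not rely on Sections \ref{sec_main}--\ref{sec_gen}, are proved in Appendix \ref{app}.

\section{Sobolev spaces and sampled test functions}\label{sec_def}

Fix $d\ge1$ and a real number $s>d/2$. Unless stated otherwise, $\Omega=(0,1)^d$ and the constants $c,C>0$ depend only on $d$ and $s$. We write $A\asymp B$ for $cB\le A\le CB$, and $|k|=\max_i|k_i|$ for $k\in\Z^d$. The space $H^s(\Omega)$ carries the usual Sobolev--Slobodeckij norm. Its elements are continuous on $\overline\Omega$, and no boundary condition is imposed on them. The scale parameter $\tau$ of \cite{marcondes} multiplies all our quadratic forms by $\tau^2$, so we take $\tau=1$.

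For $k\in\{1,2,\dots\}^d$ let $\phi_k(x)=2^{d/2}\prod_i\sin(\pi k_ix_i)$ and $\lambda_k=\pi^2\sum_ik_i^2$. With $\ip{\cdot}{\cdot}$ the $L^2(\Omega)$ inner product,
\begin{equation}\label{Q}
Q(R)=\sum_k\frac{\ip{R}{\phi_k}^2}{1+\lambda_k}=\sup_{0\ne v\in H_0^1(\Omega)}\frac{\ip{R}{v}^2}{\nm{v}_{H^1}^2}\le\nm{R}_{L^2}^2\le\nm{R}_{H^s}^2 .
\end{equation}
For $t\ge0$ let $\dot H^t$ be the space with norm $\nm{v}_{\dot H^t}^2=\sum_k(1+\lambda_k)^t\ip{v}{\phi_k}^2$. Writing $\T^d=(\R/2\Z)^d$, we identify $\dot H^t$ with the subspace of $H^t(\T^d)$ of functions that are odd in each variable, and normalise the norm of $H^t(\T^d)$ accordingly. Let $S_m=\operatorname{span}\{\phi_k:|k|\le m\}$. This space has dimension $m^d$, and
\begin{equation}\label{bern}
\nm{v}_{H^s}^2\le C\nm{v}_{\dot H^s}^2\le Cm^{2(s+1)}Q(v),\qquad v\in S_m .
\end{equation}

For $n\ge1$ put $h=1/(n+1)$, $\Omega_h=\Omega\cap h\Z^d$ and
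\[
\ip{v}{v'}_h=h^d\sum_{x\in\Omega_h}v(x)v'(x),\qquad\nm{v}_h^2=\ip{v}{v}_h .
\]
The $\phi_k$ with $|k|\le n$ form an orthonormal basis of grid functions for this inner product. They diagonalise the finite difference Laplacian, with eigenvalues $\lambda_k^{(h)}=4h^{-2}\sum_i\sin^2(\pi k_ih/2)$. On $[0,\pi/2]$ we have $2t/\pi\le\sin t\le t$ and $t^2-\sin^2t\asymp t^4$, so
\begin{equation}\label{eig}
4\pi^{-2}\lambda_k\le\lambda_k^{(h)}\le\lambda_k,\qquad\lambda_k-\lambda_k^{(h)}\asymp h^2|k|^4,\qquad|k|\le n .
\end{equation}
The lower bounds will use the indices $\one=(1,\dots,1)$ and $k^*=(2n+3,1,\dots,1)$, for which
\begin{equation}\label{aliaspair}
\phi_{k^*}=\phi_\one\ \text{ on }\Omega_h,\qquad\nm{\phi_{k^*}}_{H^s}\le Ch^{-s}.
\end{equation}

The test functions are those sampled by the discrete sine transform in \cite{marcondes}:
\begin{equation}\label{test}
\varphi_i=\sum_{|k|\le n}(1+\lambda_k^{(h)})^{-1/2}\,w_{i,k}\,\phi_k,\qquad i=1,\dots,N,
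\end{equation}
with independent standard Gaussian $w_{i,k}$. We set
\[
Q_{h,N}(R)=\frac1N\sum_{i=1}^N\ip{R}{\varphi_i}_h^2,\qquad
Q_h(R)=\E\,Q_{h,N}(R)=\sum_{|k|\le n}\frac{\ip{R}{\phi_k}_h^2}{1+\lambda_k^{(h)}} .
\]
For a network $u_\theta$, the quantity $Q_{h,N}(R_{u_\theta})$ is exactly the corrected loss $(nh)^{2d}\mathcal L_{\Phi^{(n)}}(\theta)$ of \cite[Theorem 5.1]{marcondes}.

Finally, we call $\kappa$ \emph{admissible} if $1\le\kappa\le h^{-s/(s+1)}$. For such $\kappa$ we define
\begin{equation}\label{scale}
\nm{R}_{(\kappa)}^2=Q(R)+\kappa^{-2(s+1)}\nm{R}_{H^s}^2,\qquad\alpha=h^s\kappa^{s+1},\qquad\eta=(h\kappa)^2+\alpha .
\end{equation}
Admissibility implies $\alpha\le1$, $h\kappa<1$, $\eta\le2$ and $\lfloor\kappa\rfloor\le n$.

\section{Uniform empirical approximation of the $\Phi$-norm}\label{sec_main}

We now state and prove the main result.

\begin{theorem}\label{main}
Let $d\ge1$, $s>d/2$ and $n,N\ge1$, and let $\kappa$ be admissible. Define
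\begin{align*}
\mathcal E_\kappa&=\sup_{0\ne R\in H^s(\Omega)}\frac{|Q_{h,N}(R)-Q(R)|}{\nm{R}_{(\kappa)}^2},\\
\mathcal B_\kappa&=(h\kappa)^2+h^s\kappa^{s+1}+\sqrt{\kappa^d/N}+\kappa^d/N .
\end{align*}
Then
\begin{equation}\label{main_exp}
c\,\mathcal B_\kappa\le\E\,\mathcal E_\kappa\le C\,\mathcal B_\kappa .
\end{equation}
Moreover, for each $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{main_tail}
\mathcal E_\kappa\le C\big(\mathcal B_\kappa+\sqrt{t/N}+t/N\big).
\end{equation}
The constants depend only on $d$ and $s$.
\end{theorem}

We begin with the bias. The proof of \eqref{old} estimates the quadrature error of each sine coefficient separately, and summing these errors costs a factor $h^{-d/2}$. We instead write the whole sum as one quadrature error, against a test function that depends on $R$.

\begin{lemma}\label{bias}
For admissible $\kappa$,
\[
D_\kappa\coloneqq\sup_{0\ne R\in H^s(\Omega)}\frac{|Q_h(R)-Q(R)|}{\nm{R}_{(\kappa)}^2}\asymp\eta .
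\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $\nm{R}_{(\kappa)}=1$, and put $a_k=\ip{R}{\phi_k}$, $b_k=\ip{R}{\phi_k}_h$ and $D=|Q_h(R)-Q(R)|$. By Proposition \ref{quad},
\begin{equation}\label{ab}
\sum_ka_k^2+\sum_{|k|\le n}b_k^2=\nm{R}_{L^2}^2+\nm{R}_h^2\le C\kappa^2 .
\end{equation}
The difference $Q_h(R)-Q(R)$ equals
\[
\sum_{|k|\le n}b_k^2\Big(\frac1{1+\lambda_k^{(h)}}-\frac1{1+\lambda_k}\Big)-\sum_{|k|>n}\frac{a_k^2}{1+\lambda_k}+\sum_{|k|\le n}\frac{b_k^2-a_k^2}{1+\lambda_k}.
\]
In the first two sums the factors multiplying $b_k^2$ and $a_k^2$ lie in $[0,Ch^2]$, by \eqref{eig} and because $\lambda_k\ge h^{-2}$ for $|k|>n$. By \eqref{ab}, each of these sums is at most $C(h\kappa)^2$. The third sum equals
\[
\ip{R}{v}_h-\ip{R}{v},\qquad\text{where}\quad v=\sum_{|k|\le n}\frac{a_k+b_k}{1+\lambda_k}\,\phi_k\in S_n .
\]
From \eqref{ab} we get $\nm{\Delta v}_{L^2}\le C\kappa$. Since $\lambda_k^{(h)}\le\lambda_k$ and $Q(R)\le1$, we also have
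\[
\nm{v}_{H^1}\le Q(R)^{1/2}+Q_h(R)^{1/2}\le2+D^{1/2}.
\]
Proposition \ref{quad} and Lemma \ref{interp_cube} bound the modulus of the third sum by
\[
C\big(\eta\nm{v}_{H^1}+\kappa h^2\nm{\Delta v}_{L^2}\big)\le C\eta\,(1+D^{1/2}).
\]
Hence $D\le C\eta(1+D^{1/2})$, and so $D\le C(\eta+\eta^2)\le C\eta$.

\emph{Lower bound.} Let $m=\lfloor\kappa\rfloor\le n$. For $R\in S_m$ the discrete and exact coefficients with $|k|\le n$ agree. Thus \eqref{eig} and \eqref{bern} give
\begin{equation}\label{lowmodes}
Q_h(R)\ge Q(R)\ge c\nm{R}_{(\kappa)}^2,\qquad R\in S_m .
\end{equation}
For $k=(m,1,\dots,1)$ it follows that
\[
Q_h(\phi_k)-Q(\phi_k)=\frac{\lambda_k-\lambda_k^{(h)}}{1+\lambda_k^{(h)}}\,Q(\phi_k)\ge c(h\kappa)^2\nm{\phi_k}_{(\kappa)}^2 ,
\]
so $D_\kappa\ge c(h\kappa)^2$. Next let $R_\pm=\phi_\one\pm\alpha\phi_{k^*}$. By \eqref{aliaspair}, $\nm{R_\pm}_{(\kappa)}\le C$ and
\[
Q_h(R_+)-Q_h(R_-)=4\alpha\,Q_h(\phi_\one)\ge c\alpha .
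\]
Since $Q(R_+)=Q(R_-)$, one of these two functions shows that $D_\kappa\ge c\alpha$.
\end{proof}

For the sampling error we use the following result of Koltchinskii and Lounici \cite[Theorem 4 and Corollary 2]{kl}. Let $X$ be a centred Gaussian vector in a separable Hilbert space, with covariance operator $\Sigma\ne0$. Let $\widehat\Sigma=N^{-1}\sum_{i\le N}X_i\otimes X_i$ for independent copies $X_i$ of $X$, and let $\mathbf r=\tr\Sigma/\nm{\Sigma}$.\footnote{The effective rank in \cite{kl} is $(\E\nm{X})^2/\nm{\Sigma}$, which is comparable to $\mathbf r$ with absolute constants.} Then, with absolute constants,
\begin{equation}\label{KL1}
\E\nm{\widehat\Sigma-\Sigma}\asymp\nm{\Sigma}\big(\sqrt{\mathbf r/N}+\mathbf r/N\big),
\end{equation}
and for $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{KL2}
\nm{\widehat\Sigma-\Sigma}\le C\nm{\Sigma}\big(\sqrt{\mathbf r/N}+\mathbf r/N+\sqrt{t/N}+t/N\big).
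\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Equip $H^s(\Omega)$ with the Hilbert norm $\nm{\cdot}_{(\kappa)}$. The functional $R\mapsto\ip{R}{\varphi_i}_h$ is bounded because $s>d/2$. Its Riesz representative $X_i$ is linear in $(w_{i,k})_k$, hence is a centred Gaussian vector. The quadratic forms of the corresponding operators $\Sigma$ and $\widehat\Sigma$ are $Q_h$ and $Q_{h,N}$. If $\Sigma_0$ is the self-adjoint operator with quadratic form $Q$, then
\[
\mathcal E_\kappa=\nm{\widehat\Sigma-\Sigma_0},\qquad D_\kappa=\nm{\Sigma-\Sigma_0}.
\]

Lemma \ref{bias} gives $\nm{\Sigma}\le1+C\eta\le C$. Lemma \ref{trace}, whose hypotheses hold by \eqref{eig} and Lemma \ref{interp_cube}, gives $\tr\Sigma=\E\nm{X_1}_{(\kappa)}^2\le C\kappa^d$. Conversely, \eqref{lowmodes} holds on a subspace of dimension $\lfloor\kappa\rfloor^d$, so $\nm{\Sigma}\ge c$ and $\tr\Sigma\ge c\kappa^d$. Therefore $\nm{\Sigma}\asymp1$ and $\mathbf r\asymp\kappa^d$, and \eqref{KL1} becomes
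\begin{equation}\label{sampling}
\E\nm{\widehat\Sigma-\Sigma}\asymp\sqrt{\kappa^d/N}+\kappa^d/N .
\end{equation}

Since $\mathcal E_\kappa\le D_\kappa+\nm{\widehat\Sigma-\Sigma}$, the upper bounds in \eqref{main_exp} and \eqref{main_tail} follow from Lemma \ref{bias}, \eqref{sampling} and \eqref{KL2}. For the lower bound, Jensen's inequality gives $D_\kappa\le\E\,\mathcal E_\kappa$. Consequently $\E\nm{\widehat\Sigma-\Sigma}\le\E\,\mathcal E_\kappa+D_\kappa\le2\,\E\,\mathcal E_\kappa$. Adding the two inequalities and using Lemma \ref{bias} and \eqref{sampling} completes the proof.
\end{proof}

\begin{corollary}\label{cor_uniform}
For all $d\ge1$, $s>d/2$ and $n,N\ge1$, both
\[
\E\sup_{\nm{R}_{H^s}\le1}|Q_{h,N}(R)-Q(R)|\qquad\text{and}\qquad\sup_{\nm{R}_{H^s}\le1}\E\,|Q_{h,N}(R)-Q(R)|
\]
are comparable to $h^{\min\{s,2\}}+N^{-1/2}$.
\end{corollary}

\begin{proof}
By \eqref{Q}, $\nm{R}_{(1)}\asymp\nm{R}_{H^s}$. The claim for the first quantity is therefore \eqref{main_exp} with $\kappa=1$. The second quantity is no larger than the first, and it is at least $cD_1\ge ch^{\min\{s,2\}}$ by Jensen's inequality. Finally, $\E|Y-a|\ge\frac12\E|Y-\E Y|$ for every integrable $Y$ and every $a\in\R$. For $Y=Q_{h,N}(\phi_\one)$, which has the law of $Q_h(\phi_\one)\chi_N^2/N$, this gives the lower bound $cN^{-1/2}$.
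\end{proof}

\begin{remark}
The condition $s>d/2$ cannot be relaxed. If $s\le d/2$, there are smooth functions of arbitrarily small $H^s$ norm that equal one at a given grid point and vanish at the others. Both quantities in Corollary \ref{cor_uniform}, taken over smooth $R$, are then infinite.
\end{remark}

\subsection{Empirical norm equivalence}

Recall that $\rho=h^s+N^{-(s+1)/d}$.

\begin{corollary}\label{cor_equiv}
\textup{(i)} For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$, depending only on $\epsilon,d,s$, such that for all $n,N\ge1$ the estimate \eqref{new3} holds with probability at least $1-e^{-c_\epsilon N}$.

\textup{(ii)} For every realisation of the test functions there is a non-zero $R\in H^s(\Omega)$ with $Q_{h,N}(R)=0$ and $Q(R)\ge c\rho^2\nm{R}_{H^s}^2$.
\end{corollary}

\begin{proof}
(i) Let $b\in(0,1]$ and set
\begin{equation}\label{kappa_b}
\kappa=b\,\rho^{-1/(s+1)},\qquad\text{so that}\quad h\kappa\le b,\quad h^s\kappa^{s+1}\le b,\quad\kappa^d\le b^dN .
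\end{equation}
If $\kappa\ge1$, then $\kappa$ is admissible and $t=b^dN\ge1$. By \eqref{main_tail}, $\mathcal E_\kappa\le C\sqrt b$ with probability at least $1-e^{-b^dN}$. Choose $b$ so that $C\sqrt b\le\epsilon$. Since $\kappa^{-2(s+1)}=b^{-2(s+1)}\rho^2$, this proves \eqref{new3}.

If $\kappa<1$, then $\rho>b^{s+1}$. We apply \eqref{main_tail} at scale one with $t=N$. With probability at least $1-e^{-N}$, the left-hand side of \eqref{new3} is at most $C\nm{R}_{H^s}^2\le Cb^{-2(s+1)}\rho^2\nm{R}_{H^s}^2$ for all $R$.

(ii) By \eqref{aliaspair}, $R=\phi_\one-\phi_{k^*}$ vanishes on the grid and satisfies $Q(R)\ge ch^{2s}\nm{R}_{H^s}^2$. Next let $m=\lceil(2N)^{1/d}\rceil$. Since $\dim S_m>N$, some non-zero $R\in S_m$ has $Q_{h,N}(R)=0$. By \eqref{bern} it satisfies $Q(R)\ge cN^{-2(s+1)/d}\nm{R}_{H^s}^2$. Take whichever function corresponds to the larger term of $\rho$.
\end{proof}

\section{Convergence of SV-PINNs}\label{sec_conv}

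In this section $L:H_0^1(\Omega)\to H^{-1}(\Omega)$ is an isomorphism and $u$ solves \eqref{bvp}. Coercivity is not assumed, so non-resonant Helmholtz operators are included. Constants may now depend on $L$. By \eqref{Q},
\begin{equation}\label{stab}
Q(R_v)\asymp\nm{v-u}_{H^1}^2,\qquad v\in H_0^1(\Omega).
\end{equation}
We need only two consequences of Section \ref{sec_main}. By Corollary \ref{cor_equiv} with $\epsilon=1/2$, with probability at least $1-e^{-cN}$,
\begin{equation}\label{P1}
Q(R)\le C\big(Q_{h,N}(R)+\rho^2\nm{R}_{H^s}^2\big)\quad\text{for all }R\in H^s(\Omega).
\end{equation}
By Lemma \ref{bias} with $\kappa=h^{-s/(s+1)}$,
\begin{equation}\label{P2}
Q_h(R)\le C\big(Q(R)+\rho^2\nm{R}_{H^s}^2\big)\quad\text{for all }R\in H^s(\Omega).
\end{equation}
Note that \eqref{stab} and \eqref{P1} already give an a posteriori error bound for the output of any training algorithm.

\subsection{Quasi-optimality for general trial classes}

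\begin{theorem}\label{oracle}
Let $\{u_\theta:\theta\in\Theta\}\subset H_0^1(\Omega)$ and $J:\Theta\to[0,\infty)$ be deterministic, with $\nm{R_{u_\theta}}_{H^s}\le A\,J(\theta)$ for all $\theta$. Set
\[
F(\theta)=Q_{h,N}(R_{u_\theta})+\rho^2J(\theta)^2 .
\]
Let $\delta\ge0$, and let $\hat\theta$ be a measurable choice with $F(\hat\theta)\le\inf F+\delta$. Then
\[
\E\nm{u_{\hat\theta}-u}_{H^1}^2\le C\Big(\inf_{\theta\in\Theta}\big\{\nm{u_\theta-u}_{H^1}^2+\rho^2J(\theta)^2\big\}+\delta\Big),
\]
where $C$ depends only on $d,s,L$ and $A$.
\end{theorem}

\begin{proof}
Write $\rho_N$ for $\rho$, and define
\[
Z_N=\sup_{R\ne0}\frac{Q(R)}{Q_{h,N}(R)+\rho_N^2\nm{R}_{H^s}^2}.
\]
By \eqref{Q} we always have $Z_N\le\rho_N^{-2}\le N^{2(s+1)/d}$. Together with \eqref{P1} this gives $\E Z_N\le C+N^{2(s+1)/d}e^{-cN}\le C$.

Define $Z'$ like $Z_N$, but with the term $i=N$ deleted from the sum in $Q_{h,N}$. Then $Z_N\le Z'$, and $Z'$ is independent of $\varphi_N$. We have $Z'\le1$ if $N=1$, and $Z'\le CZ_{N-1}$ if $N\ge2$, because $\rho_N\ge c\rho_{N-1}$. Since $Z_N$ is symmetric in the test functions, every fixed $R$ satisfies
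\begin{equation}\label{loo}
\E\big[Z_NQ_{h,N}(R)\big]=\E\big[Z_N\ip{R}{\varphi_N}_h^2\big]\le\E[Z']\,Q_h(R)\le CQ_h(R).
\end{equation}

Now fix $\theta$. The definitions of $Z_N$ and $\hat\theta$ give
\[
Q(R_{u_{\hat\theta}})\le\max\{1,A^2\}\,Z_NF(\hat\theta)\le CZ_N\big(Q_{h,N}(R_{u_\theta})+\rho^2J(\theta)^2+\delta\big).
\]
Take expectations, apply \eqref{loo}, \eqref{P2} and \eqref{stab}, and take the infimum over $\theta$.
\end{proof}

If the residuals of the trial class are bounded in $H^s$, we may take $J\equiv1$. The theorem then applies to the unpenalised SV-PINN loss.

\subsection{The modified multilayer perceptron}

Assume further that $L:H^{s+2}(\Omega)\to H^s(\Omega)$ is bounded, as it is for smooth coefficients, and that $f\in H^s(\Omega)$. We use the architecture of \cite[Section 5.1]{marcondes}, with fixed depth $K\ge1$, fixed width $r\ge1$ and no biases. Its input is $g^{(0)}=(\phi_k)_{|k|\le M}$, and
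\begin{gather*}
U=\tanh(W_1g^{(0)}),\qquad V=\tanh(W_2g^{(0)}),\qquad z^{(l)}=\tanh(W^{(l)}g^{(l-1)}),\\
g^{(l)}=z^{(l)}\odot U+(1-z^{(l)})\odot V\quad(1\le l\le K),\qquad u_\theta=W^{(K+1)}g^{(K)} .
\end{gather*}
Here $\odot$ is the entrywise product. Each $u_\theta$ is smooth and vanishes on $\partial\Omega$. Let $|\theta|_*$ be the Euclidean norm of all the weights, after column $k$ of each of $W_1$, $W_2$ and $W^{(1)}$ has been multiplied by $(1+\lambda_k)^{(s+2)/2}$. Define
\[
q=\lceil s\rceil+2,\qquad p_0=0,\qquad p_l=q(p_{l-1}+2),\qquad p=p_K+1 .
\]

\begin{lemma}\label{net}
\textup{(i)} $\nm{u_\theta}_{H^{s+2}}\le C(1+|\theta|_*)^p$, where $C$ depends on $d,s,K,r$ but not on $M$.

\textup{(ii)} For $a\in\R$ and $v\in S_M$ there is $\theta$ with $u_\theta=a\tanh v$ and $|\theta|_*^2=a^2+2\nm{v}_{\dot H^{s+2}}^2$.
\end{lemma}

\begin{proof}
(i) We work on $\T^d$ and put $t=s+2$. Since $t-1>d/2$, the space $H^t$ is an algebra, and multiplication is bounded from $H^\sigma\times H^{t-1}$ to $H^\sigma$ for $0\le\sigma\le t-1$. Let $G$ be $\tanh$ or one of its derivatives. The identity $\nabla G(v)=G'(v)\nabla v$ gives
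\begin{align*}
\nm{G(v)}_{H^\sigma}&\le C_G(1+\nm{v}_{H^t}),&&0\le\sigma\le1,\\
\nm{G(v)}_{H^{\sigma+1}}&\le C_G\big(1+\nm{G'(v)}_{H^\sigma}\nm{v}_{H^t}\big),&&0\le\sigma\le t-1 .
\end{align*}
Applying the second inequality $q-1$ times and then the first, we obtain $\nm{\tanh v}_{H^t}\le C(1+\nm{v}_{H^t})^q$.

Let $y=1+|\theta|_*$. The entries of $W_1g^{(0)}$, $W_2g^{(0)}$ and $W^{(1)}g^{(0)}$ have $H^t$ norm at most $y$. Hence those of $U$ and $V$ have norm at most $Cy^q$. By induction on $l$, the entries of $z^{(l)}$ have norm at most $Cy^{q(p_{l-1}+1)}$, and those of $g^{(l)}$ at most $Cy^{p_l}$. The output layer contributes one more factor $Cy$.

(ii) Put the sine coefficients of $v$ in the first rows of $W_1$ and $W_2$, put $a$ in the first entry of $W^{(K+1)}$, and set all other weights to zero. Then $U=V$, so $g^{(K)}=U$.
\end{proof}

\begin{corollary}\label{cor_net}
Let $\hat\theta$ be a measurable choice that minimises
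\[
Q_{h,N}(R_{u_\theta})+\rho^2(1+|\theta|_*)^{2p}
\]
to within $\rho^2$.
\begin{itemize}
\item[(i)] For every $f\in H^s(\Omega)$, we have $\E\nm{u_{\hat\theta}-u}_{H^1}^2\to0$ as $\min\{M,n,N\}\to\infty$.
\item[(ii)] If $\nm{u}_{\dot H^{s+2}}\le B$ for some $B>0$, then
\[
\big(\E\nm{u_{\hat\theta}-u}_{H^1}^2\big)^{1/2}\le C\big(M^{-(s+1)}+h^s+N^{-(s+1)/d}\big),
\]
where $C$ depends only on $d,s,L,K,r$ and $B$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{net}(i), Theorem \ref{oracle} applies with $J(\theta)=(1+|\theta|_*)^p$ and $A=C+\nm{f}_{H^s}$. It remains to choose a comparison network.

(i) Sine polynomials are dense in $H_0^1(\Omega)$, and for each of them $a\tanh(v/a)\to v$ in $H^1$ as $a\to\infty$. Given $\epsilon>0$, Lemma \ref{net}(ii) therefore provides, for all large $M$, a network within $\epsilon$ of $u$ whose $|\theta|_*$ does not depend on $M$. Since $\rho\to0$, the upper limit of the mean square error is at most $C\epsilon^2$.

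(ii) Here $\nm{f}_{H^s}\le CB$. Let $C_0$ bound both the algebra constant of $H^{s+2}(\T^d)$ and the norm of its embedding in $L^\infty$, and put $a=2C_0B$. The series
\[
v=\sum_{l\ge0}\frac{(u/a)^{2l+1}}{2l+1}
\]
converges in $H^{s+2}(\T^d)$, and its terms are odd in each variable. Thus $\nm{v}_{\dot H^{s+2}}\le C$ and $u=a\tanh v$. The orthogonal projection $v_M$ of $v$ onto $S_M$ satisfies $\nm{v_M}_{\dot H^{s+2}}\le C$ and $\nm{v-v_M}_{H^1}\le CM^{-(s+1)}$. We have $\nm{\nabla v}_{L^\infty}\le C$ and
\[
\nabla(\tanh v_M-\tanh v)=\tanh'(v_M)\nabla(v_M-v)+\big(\tanh'(v_M)-\tanh'(v)\big)\nabla v .
\]
Hence the network $a\tanh v_M$ is within $CM^{-(s+1)}$ of $u$ in $H^1$. By Lemma \ref{net}(ii) it has $J(\theta)\le C$.
\end{proof}

\begin{remark}\label{necessary}
Some control of the trial functions is indispensable, as for standard PINNs \cite{doumeche}. Let $L=-\Delta$ and $u_\theta=\tanh(t\phi_\one)$ with $t\to\infty$. Since $\phi_\one>0$ in $\Omega$, we have $\Delta u_\theta\to0$ at each grid point, so $Q_{h,N}(R_{u_\theta})\to Q_{h,N}(f)$. On the other hand, $u_\theta\to1$ in $L^2$ and $1\notin H_0^1(\Omega)$, so $\nm{u_\theta}_{H^1}\to\infty$. By \eqref{stab},
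\[
\sup_\theta|Q_{h,N}(R_{u_\theta})-Q(R_{u_\theta})|=\infty
\]
for every realisation and all $K,r,M,n,N$. The unnormalised uniform bounds considered in \cite[Section 5.1]{marcondes} therefore fail for unrestricted weights. For $f=0$, the same networks minimise the unpenalised loss to within any $\delta>0$ and have arbitrarily large error.
\end{remark}

\subsection{Optimality of the rate}

The objective in Corollary \ref{cor_net} depends on $f$ only through the $N$ numbers $\ip{f}{\varphi_i}_h$. A standard argument from optimal recovery shows that, once $M^{-(s+1)}\le\rho$, no use of such data gives a better rate.

\begin{proposition}\label{minimax}
Let $L=-\Delta$, and let $\xi$ be a random element whose law does not depend on $f$. Let $\hat u\in H_0^1(\Omega)$ be a measurable function of $\xi$ and of $N$ linear combinations of the values $f|_{\Omega_h}$, with coefficients determined by $\xi$. Then
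\[
\sup_{\nm{u}_{\dot H^{s+2}}\le1}\E\nm{\hat u-u}_{H^1}^2\ge c\rho^2 .
\]
\end{proposition}

\begin{proof}
Let $u_0=\lambda_\one^{-1}\phi_\one-\lambda_{k^*}^{-1}\phi_{k^*}$. Then $\Delta u_0=0$ on $\Omega_h$, $\nm{u_0}_{H^1}\ge c$ and $\nm{u_0}_{\dot H^{s+2}}\le Ch^{-s}$. The solutions $\pm u_0/\nm{u_0}_{\dot H^{s+2}}$ give the same data, so one of them has mean square error at least $ch^{2s}$.

Next let $m=\lceil(2N)^{1/d}\rceil$. Independently of $\xi$, draw $u$ uniformly from the sphere of radius $\epsilon=(1+d\pi^2m^2)^{-(s+1)/2}$ in $(S_m,\nm{\cdot}_{H^1})$. Then $\nm{u}_{\dot H^{s+2}}\le1$. Condition on $\xi$, and let $P$ be the orthogonal projection of $S_m$ onto the kernel of the data map. Its rank is at least $m^d-N\ge m^d/2$. The functions $u$ and $u-2Pu$ have the same law and the same data. By the parallelogram law,
\[
\E\nm{\hat u-u}_{H^1}^2\ge\E\nm{Pu}_{H^1}^2\ge\epsilon^2/2\ge cN^{-2(s+1)/d}.\qedhere
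\]
\end{proof}

\section{Generalisations and extensions}\label{sec_gen}

\subsection{Lipschitz domains}

Let $\Omega\subset(0,1)^d$ be a Lipschitz domain, with Dirichlet eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_k$. We keep the definitions of $Q$, $\Omega_h$ and $\ip{\cdot}{\cdot}_h$, so the quadrature rule has no boundary correction. In place of \eqref{test} we use the truncated series
\[
\varphi_i=\sum_{k=1}^m(1+\lambda_k)^{-1/2}\,w_{i,k}\,\phi_k
\]
with independent standard Gaussian $w_{i,k}$, and define $Q_{h,N}$ and $Q_h=\E\,Q_{h,N}$ accordingly. Constants may depend on $\Omega$.

\begin{theorem}\label{lipschitz}
Let $s>d/2$ and $\lambda_m\le h^{-2}$. The upper bound in \eqref{main_exp} and the tail bound \eqref{main_tail} hold with
\[
\mathcal B_\kappa=h\kappa+\kappa^2m^{-2/d}+h^s\kappa^{s+1}+\sqrt{\kappa^d/N}+\kappa^d/N .
\]
Corollary \ref{cor_equiv}\textup{(i)} and Theorem \ref{oracle} hold with $\rho=h^s+\min\{m,N\}^{-(s+1)/d}$.
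\end{theorem}

\begin{proof}
Let $\nm{R}_{(\kappa)}=1$, and let $Q^{(m)}(R)$ be the sum of the first $m$ terms of $Q(R)$. Equip $V_m=\operatorname{span}\{\phi_1,\dots,\phi_m\}$ with the $H^1$ norm. The functionals $\ip{R}{\cdot}_h$ and $\ip{R}{\cdot}$ on $V_m$ have norms $Q_h(R)^{1/2}$ and $Q^{(m)}(R)^{1/2}\le1$. By Proposition \ref{quad} and Lemma \ref{interp_lip}, these norms differ by at most $C(h\kappa+\alpha)$. Therefore
\[
Q_h(R)\le C,\qquad|Q_h(R)-Q^{(m)}(R)|\le C(h\kappa+\alpha).
\]
By Weyl's bound $\lambda_m\ge cm^{2/d}$ and Proposition \ref{quad},
\[
0\le Q(R)-Q^{(m)}(R)\le\lambda_m^{-1}\nm{R}_{L^2}^2\le C\kappa^2m^{-2/d}.
\]
In the notation of the proof of Theorem \ref{main}, we have shown that $\nm{\Sigma}\le C$ and $D_\kappa\le C(h\kappa+\alpha+\kappa^2m^{-2/d})$. Lemmas \ref{trace} and \ref{interp_lip} give $\tr\Sigma\le C\kappa^d$. The right-hand sides of \eqref{KL1} and \eqref{KL2} are increasing in both $\nm{\Sigma}$ and $\tr\Sigma$, so the two upper bounds follow.

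With the new $\rho$, the scale \eqref{kappa_b} also satisfies $\kappa^2m^{-2/d}\le b^2$. Thus $\mathcal B_\kappa\le C\sqrt b$, and the proof of Corollary \ref{cor_equiv}(i) applies unchanged. This gives \eqref{P1}. The bound $\nm{\Sigma}\le C$ at $\kappa=h^{-s/(s+1)}$ gives \eqref{P2}. We still have $\rho_N\ge N^{-(s+1)/d}$ and $\rho_N\ge c\rho_{N-1}$, so the proof of Theorem \ref{oracle} applies as well.
\end{proof}

\subsection{Non-Gaussian test functions}

The continuous norm equivalence of \cite{marcondes} needs only two moments of the coefficients. The convergence results hold in nearly the same generality. We return to the cube.

\begin{proposition}\label{heavy}
Let the test functions \eqref{test} be independent and identically distributed. Suppose that the coefficients $(w_{1,k})_k$ are independent, centred and of unit variance, with $\E|w_{1,k}|\ge\beta>0$. Then \eqref{P1} holds with probability at least $1-e^{-cN}$, and Theorem \ref{oracle} and Corollary \ref{cor_net} remain true. The constants now depend also on $\beta$.
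\end{proposition}

Such a $\beta$ exists whenever the coefficients have a common law.

\begin{proof}
The form $Q_h$ is unchanged, so Lemma \ref{bias} and \eqref{P2} still hold. It suffices to prove \eqref{P1}, for which we follow the small-ball method \cite{mendelson}. Take $\kappa$ as in \eqref{kappa_b}, with $b$ small in terms of $d,s,\beta$. If $\kappa<1$, then $\rho>b^{s+1}$ and \eqref{P1} follows from \eqref{Q}. Assume that $\kappa\ge1$, and let
\[
\mathcal R=\{R:\ Q_h(R)=1,\ \nm{R}_{(\kappa)}\le2\}.
\]
For $R\in\mathcal R$ we have $\ip{R}{\varphi_1}_h=\sum_kt_kw_{1,k}$ with $\sum_kt_k^2=1$. Let $\varepsilon_k$ be independent random signs. Symmetrisation, Jensen's inequality and Khintchine's inequality give
\[
\E|\ip{R}{\varphi_1}_h|\ge\tfrac12\E\Big|\sum_k\varepsilon_kt_k|w_{1,k}|\Big|\ge\tfrac12\E\Big|\sum_k\varepsilon_kt_k\E|w_{1,k}|\Big|\ge\frac\beta4 .
\]
Put $G(t)=\min\{|t|,8/\beta\}$. Since $|t|\le G(t)+\beta t^2/8$, we get $\E\,G(\ip{R}{\varphi_1}_h)\ge\beta/8$. Consider
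\[
Y=\sup_{R\in\mathcal R}\Big(\E\,G(\ip{R}{\varphi_1}_h)-\frac1N\sum_{i=1}^NG(\ip{R}{\varphi_i}_h)\Big).
\]
Let $X_i$ be the Riesz representatives used in the proof of Theorem \ref{main}. The function $G$ is $1$-Lipschitz, so symmetrisation, the contraction principle \cite[Chapter 11]{blm} and Lemma \ref{trace} yield
\[
\E Y\le\frac4N\,\E\Big\lVert\sum_{i=1}^N\varepsilon_iX_i\Big\rVert_{(\kappa)}\le C\sqrt{\kappa^d/N}\le Cb^{d/2}\le\frac\beta{32}.
\]
As $0\le G\le8/\beta$, the bounded differences inequality gives $Y\le\beta/16$ with probability at least $1-e^{-cN}$. On this event $Q_{h,N}(R)^{1/2}\ge\beta/16$ for all $R\in\mathcal R$.

Now let $R$ be arbitrary. If $Q(R)\le\kappa^{-2(s+1)}\nm{R}_{H^s}^2$, then \eqref{P1} is immediate. Otherwise $\nm{R}_{(\kappa)}^2\le2Q(R)$, and Lemma \ref{bias} gives $Q_h(R)\ge Q(R)/2$ for small $b$. Then $R/Q_h(R)^{1/2}\in\mathcal R$, and so $Q_{h,N}(R)\ge\beta^2Q(R)/512$.
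\end{proof}

\section{Discussion}\label{sec_dis}

The uniform analysis of SV-PINNs does not require a complexity estimate for the network class. The loss is a quadratic form in the residual, and a Sobolev bound leaves only about $\kappa^d$ relevant directions at scale $\kappa$. The architecture enters only through approximation and through the bound on the residual in Lemma \ref{net}.

\subsection{Limitations}

We have not tracked the dependence of the constants on $d$ and $s$. The a priori results concern approximate global minimisers, and do not show that a given optimiser finds one. The exponent $p$ of the penalty grows exponentially with the depth and has not been optimised. The rate in Corollary \ref{cor_net}(ii) uses the boundary compatibility built into $\dot H^{s+2}$, although Theorem \ref{main} and Corollary \ref{cor_net}(i) do not. On Lipschitz domains we assume exact eigenfunctions and prove only upper bounds for $\mathcal E_\kappa$.

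\subsection{Future research}

The experiments in \cite{marcondes} also use random collocation points, finite element eigenfunctions and soft boundary penalties. Each introduces a further error, and the analogue of \eqref{new2} in these settings remains to be determined.

\begin{thebibliography}{99}

\bibitem{arcangeli}
R.~Arcang\'eli, M.~C. L\'opez de Silanes, and J.~J. Torrens.
An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing.
\emph{Numer. Math.}, 107:181--211, 2007.

\bibitem{balabanov}
O.~Balabanov and A.~Nouy.
Randomized linear algebra for model reduction. Part II: minimal residual methods and dictionary-based approximation.
arXiv:1910.14378.

\bibitem{berrone}
S.~Berrone, C.~Canuto, and M.~Pintore.
Variational physics informed neural networks: the role of quadratures and test functions.
\emph{J. Sci. Comput.}, 92:100, 2022.

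\bibitem{bonito}
A.~Bonito, R.~DeVore, G.~Petrova, and J.~W. Siegel.
Convergence and error control of consistent PINNs for elliptic PDEs.
arXiv:2406.09217.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{doumeche}
N.~Doum\`eche, G.~Biau, and C.~Boyer.
On the convergence of PINNs.
arXiv:2305.01240.

\bibitem{fuhrer}
T.~F\"uhrer and S.~Rojas.
A posteriori analysis of neural network approximations of partial differential equations.
arXiv:2507.06017.

\bibitem{gautschi}
W.~Gautschi.
Attenuation factors in practical Fourier analysis.
\emph{Numer. Math.}, 18:373--400, 1972.

\bibitem{gt}
D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, 2001.

\bibitem{grisvard}
P.~Grisvard.
\emph{Elliptic Problems in Nonsmooth Domains}.
Pitman, 1985.

\bibitem{hinrichs}
A.~Hinrichs, D.~Krieg, E.~Novak, J.~Prochno, and M.~Ullrich.
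Random sections of ellipsoids and the power of random information.
arXiv:1901.06639.

\bibitem{jl}
D.~Jerison and G.~Lebeau.
Nodal sets of sums of eigenfunctions.
In \emph{Harmonic Analysis and Partial Differential Equations}. University of Chicago Press, 1999.

\bibitem{kharazmi}
E.~Kharazmi, Z.~Zhang, and G.~E. Karniadakis.
Variational physics-informed neural networks for solving partial differential equations.
arXiv:1912.00873.

\bibitem{kl}
V.~Koltchinskii and K.~Lounici.
Concentration inequalities and moment bounds for sample covariance operators.
\emph{Bernoulli}, 23:110--133, 2017. Numbering as in arXiv:1405.2468.

\bibitem{marcondes}
D.~Marcondes.
Random test functions, $H^{-1}$ norm equivalence, and stochastic variational physics-informed neural networks.
arXiv:2605.03542, 2026.

\bibitem{mendelson}
S.~Mendelson.
Learning without concentration.
\emph{J. ACM}, 62(3):1--25, 2015.

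\bibitem{raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
\emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem{rojas}
S.~Rojas, P.~Maczuga, J.~Mu\~noz-Matute, D.~Pardo, and M.~Paszy\'nski.
Robust variational physics-informed neural networks.
arXiv:2308.16910.

\bibitem{rychkov}
V.~S. Rychkov.
On restrictions and extensions of the Besov and Triebel--Lizorkin spaces with respect to Lipschitz domains.
\emph{J. London Math. Soc.}, 60:237--257, 1999.

\bibitem{smetana}
K.~Smetana, O.~Zahm, and A.~T. Patera.
Randomized residual-based error estimators for parametrized equations.
arXiv:1807.10489.

\bibitem{taylor}
J.~M. Taylor, D.~Pardo, and I.~Muga.
A Deep Fourier Residual method for solving PDEs using neural networks.
\emph{Comput. Methods Appl. Mech. Engrg.}, 405:115850, 2023.

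\bibitem{vybiral}
J.~Vyb\'iral.
Sampling numbers and function spaces.
\emph{J. Complexity}, 23:773--792, 2007.

\end{thebibliography}

\appendix
\section{Auxiliary results}\label{app}

Here $\Omega\subset(0,1)^d$ is any Lipschitz domain, possibly the cube itself, and constants may depend on it. The scale $\kappa$ is admissible, and $\alpha,\eta$ are as in \eqref{scale}. For $j\in\Z^d$ put
\[
e_j(x)=e^{\mathrm i\pi j\cdot x},\qquad\nu_j=1+|j|,\qquad\omega_j=\max\{\nu_j^{-1},\ \kappa^{-(s+1)}\nu_j^s\}\ge\kappa^{-1}.
\]
Pairings of complex functions are bilinear. Residuals need not vanish on the boundary, so their sine coefficients may decay slowly. We therefore expand an extension of the residual instead.

\begin{lemma}\label{ext}
Each $R\in H^s(\Omega)$ is the restriction to $\Omega$ of an absolutely convergent series $\sum_j\gamma_je_j$ with $\sum_j\omega_j^2|\gamma_j|^2\le C\nm{R}_{(\kappa)}^2$.
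\end{lemma}

\begin{proof}
Rychkov \cite{rychkov} constructed one linear extension operator that is bounded from $H^t(\Omega)$ to $H^t(\R^d)$ for every real $t$, where $H^t(\Omega)$ is the space of restrictions. For $t=s$ this is our space $H^s(\Omega)$, and for $t=-1$ it is the dual of $H_0^1(\Omega)$, in both cases with equivalent norms. Multiply the extension of $R$ by a fixed function in $C_c^\infty((-1/2,3/2)^d)$ that equals one on $[0,1]^d$, and periodise. The resulting map is bounded into $H^t(\T^d)$ for $t=-1$ and $t=s$. The Fourier coefficients of the periodic function therefore satisfy
\[
\sum_j\nu_j^{-2}|\gamma_j|^2\le CQ(R),\qquad\sum_j\nu_j^{2s}|\gamma_j|^2\le C\nm{R}_{H^s}^2 .
\]
This proves the estimate. Absolute convergence follows from $s>d/2$.
\end{proof}

The set $\Lambda=\{-n,\dots,n+1\}^d$ is a complete system of residues modulo $2/h$, and $\nu_j\le2/h$ on $\Lambda$. On the grid, $e_{j+2l/h}=e_j$ for all $l\in\Z^d$. For $j\in\Lambda$ and $l\ne0$ we have $|j+2l/h|\ge|l|/h$. Since $2s>d$,
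\begin{equation}\label{aliassum}
\sum_{l\ne0}\omega_{j+2l/h}^{-2}\le\kappa^{2(s+1)}h^{2s}\sum_{l\ne0}|l|^{-2s}\le C\alpha^2,\qquad j\in\Lambda .
\end{equation}

Let $v\in H_0^1(\Omega)\cap C(\overline\Omega)$, extended by zero. Its multilinear interpolant is
\[
I_hv(y)=\sum_{x\in\Omega_h}v(x)\prod_{i=1}^d\big(1-|y_i-x_i|/h\big)_+ .
\]
It is supported in $[0,1]^d$, and norms of $I_hv-v$ are taken over this cube. For $g$ supported in $[0,1]^d$ write $\hat g_j=\int e_jg$. Parseval's identity on $\T^d$ gives
\begin{equation}\label{parseval}
\sum_j|\hat g_j|^2=2^d\nm{g}_{L^2}^2,\qquad\sum_j\nu_j^2|\hat v_j|^2\le C\nm{v}_{H^1}^2 .
\end{equation}
Integrating $e_j$ against the hat functions gives the classical attenuation identity (see \cite{gautschi}). With $z=I_hv-v$, it reads
\begin{equation}\label{atten}
\ip{e_j}{v}_h=\sigma_j^{-1}(\hat v_j+\hat z_j),\qquad\sigma_j=\prod_{i=1}^d\Big(\frac{\sin(\pi j_ih/2)}{\pi j_ih/2}\Big)^2,\qquad j\in\Lambda,
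\end{equation}
where a factor with $j_i=0$ equals one. For $j\in\Lambda$ we have $\sigma_j^{-1}\le(\pi/2)^{2d}$ and $|\sigma_j^{-1}-1|\le Ch^2\nu_j^2$.

\begin{proposition}\label{quad}
For $R\in H^s(\Omega)$ and $v\in H_0^1(\Omega)\cap C(\overline\Omega)$,
\begin{gather*}
\nm{R}_{L^2}+\nm{R}_h\le C\kappa\nm{R}_{(\kappa)},\\
|\ip{R}{v}_h-\ip{R}{v}|\le C\nm{R}_{(\kappa)}\big(\eta\nm{v}_{H^1}+\kappa\nm{I_hv-v}_{L^2}\big).
\end{gather*}
\end{proposition}

\begin{proof}
Let $\nm{R}_{(\kappa)}=1$ and take $\gamma_j$ from Lemma \ref{ext}. For $j\in\Lambda$ put $\tilde\gamma_j=\sum_{l\ne0}\gamma_{j+2l/h}$. Using $\omega_j\ge\kappa^{-1}$ for the first sum below, and the Cauchy--Schwarz inequality with \eqref{aliassum} for the second, we get
\begin{equation}\label{gam}
\sum_j|\gamma_j|^2\le C\kappa^2,\qquad\sum_{j\in\Lambda}|\tilde\gamma_j|^2\le C\alpha^2\le C\kappa^2 .
\end{equation}
On the grid, $R=\sum_{j\in\Lambda}(\gamma_j+\tilde\gamma_j)e_j$. The first assertion follows from \eqref{gam} and Parseval's identities on $\T^d$ and on $h\Z^d/2\Z^d$.

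By \eqref{atten}, the quadrature error $\ip{R}{v}_h-\ip{R}{v}$ equals
\[
\sum_{j\in\Lambda}\frac{\gamma_j+\tilde\gamma_j}{\sigma_j}\,\hat z_j+\sum_{j\in\Lambda}\frac{\tilde\gamma_j}{\sigma_j}\,\hat v_j-\sum_{j\notin\Lambda}\gamma_j\hat v_j+\sum_{j\in\Lambda}(\sigma_j^{-1}-1)\gamma_j\hat v_j .
\]
We bound the modulus of each sum by the Cauchy--Schwarz inequality and \eqref{parseval}. By \eqref{gam}, the first is at most $C\kappa\nm{z}_{L^2}$ and the second at most $C\alpha\nm{v}_{L^2}$. For $j\notin\Lambda$ we have $\nu_j\ge1/h$, hence $\omega_j\ge1/\alpha$. So the third sum is also at most $C\alpha\nm{v}_{L^2}$. The fourth is at most
\[
C\nm{v}_{H^1}\max_{j\in\Lambda}\frac{h^2\nu_j}{\omega_j}.
\]
If $\nu_j\le\kappa$, the quotient equals $h^2\nu_j^2\le(h\kappa)^2$. If $\kappa\le\nu_j\le2/h$, it equals $h^2\kappa^{s+1}\nu_j^{1-s}$. This is monotone in $\nu_j$, with endpoint values $(h\kappa)^2$ and $2^{1-s}h\alpha$. The maximum is therefore at most $C\eta$.
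\end{proof}

The next lemma bounds the trace of the covariance operator. It uses only second moments.

\begin{lemma}\label{trace}
Let $\varphi=\sum_{k\in I}\varsigma_kw_k\phi_k$, where $I$ is finite, the $w_k$ are independent, centred and of unit variance, and $\varsigma_k^2\le A(1+\lambda_k)^{-1}$. Suppose that $\nm{I_hv-v}_{L^2}\le Ah\nm{v}_{H^1}$ for all $v\in\mathcal V=\operatorname{span}\{\phi_k:k\in I\}$. Then, with $C$ depending also on $A$,
\[
\E\sup_{\nm{R}_{(\kappa)}\le1}\ip{R}{\varphi}_h^2\le C\kappa^d .
\]
\end{lemma}

\begin{proof}
For $j\in\Lambda$ and $v\in\mathcal V$, \eqref{atten} and \eqref{parseval} give
\[
|\ip{e_j}{v}_h|\le C(\nu_j^{-1}+h)\nm{v}_{H^1}\le C\nu_j^{-1}\nm{v}_{H^1}.
\]
The functions $(1+\lambda_k)^{-1/2}\phi_k$ form an $H^1$-orthonormal basis of $\mathcal V$. Expanding the real and imaginary parts of the functional $\ip{e_j}{\cdot}_h$ in this basis, we obtain
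\[
\E|\ip{e_j}{\varphi}_h|^2\le A\sum_{k\in I}\frac{|\ip{e_j}{\phi_k}_h|^2}{1+\lambda_k}\le C\nu_j^{-2},\qquad j\in\Lambda .
\]
By Lemma \ref{ext}, the Cauchy--Schwarz inequality and \eqref{aliassum}, the expectation in the statement is at most
\[
C\sum_{j\in\Z^d}\omega_j^{-2}\,\E|\ip{e_j}{\varphi}_h|^2\le C\sum_{j\in\Lambda}\nu_j^{-2}(\omega_j^{-2}+\alpha^2).
\]
On $\Lambda$ we have $\alpha\omega_j=\max\{\alpha/\nu_j,(h\nu_j)^s\}\le2^s$, so $\alpha^2\le C\omega_j^{-2}$. Finally, since $2s+2>d$,
\[
\sum_{j\in\Z^d}\nu_j^{-2}\omega_j^{-2}=\sum_{j\in\Z^d}\min\{1,(\kappa/\nu_j)^{2s+2}\}\le C\kappa^d.\qedhere
\]
\end{proof}

It remains to estimate the interpolation error on the two test spaces.

\begin{lemma}\label{interp_cube}
If $\Omega=(0,1)^d$ and $v\in S_n$, then
\[
\nm{I_hv-v}_{L^2}\le Ch^2\nm{\Delta v}_{L^2}\le Ch\nm{v}_{H^1}.
\]
\end{lemma}

\begin{proof}
Let $I^{(i)}$ denote piecewise linear interpolation in the variable $x_i$. Then
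\[
I_hv-v=\sum_{i=1}^dI^{(1)}\cdots I^{(i-1)}\big(I^{(i)}v-v\big).
\]
The one-dimensional interpolation estimate gives $\nm{I^{(i)}v-v}_{L^2}\le h^2\nm{\partial_i^2v}_{L^2}\le h^2\nm{\Delta v}_{L^2}$. For a univariate sine polynomial $g$ of degree at most $n$, convexity and discrete orthogonality give $\nm{I_hg}_{L^2}\le\nm{g}_h=\nm{g}_{L^2}$. In the $i$th term, each $I^{(l)}$ with $l<i$ acts on a function that is such a polynomial in $x_l$, so it does not increase the norm. This proves the first inequality. The second holds because $\lambda_k\le Ch^{-2}$ for $|k|\le n$.
\end{proof}

On a general domain we use the familiar device of extending a sum of eigenfunctions harmonically in one more variable; see \cite{jl}.

\begin{lemma}\label{interp_lip}
If $v=\sum_{k\le m}v_k\phi_k$ and $\lambda_m\le h^{-2}$, then $\nm{I_hv-v}_{L^2}\le Ch\nm{v}_{H^1}$.
\end{lemma}

\begin{proof}
The function $W(x,y)=\sum_{k\le m}v_k\cosh(\sqrt{\lambda_k}\,y)\,\phi_k(x)$ is harmonic in $\Omega\times\R$. It satisfies $W(\cdot,0)=v$ and
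\begin{equation}\label{cosh}
\nm{\nabla_xW(\cdot,y)}_{L^2}\le\cosh(1)\,\nm{\nabla v}_{L^2},\qquad|y|\le h .
\end{equation}
A Lipschitz domain satisfies an exterior cone condition, so its eigenfunctions are continuous on $\overline\Omega$ and vanish on $\partial\Omega$ \cite[Chapter 8]{gt}. Hence $W^2$, extended by zero, is continuous and non-negative, and satisfies the local sub-mean value inequality at every point. It is therefore subharmonic on $\R^{d+1}$.

Let $T$ be a closed grid cell, and let $T'=\{x:\dist(x,T)\le h\}$. On $T$, the interpolant $I_hv$ is a convex combination of the values of $v$ at the vertices. If $T'\subset\Omega$, the mean value property of $\nabla_xW$ on balls of radius $h$ gives
\[
\int_T|I_hv-v|^2\le Ch^{d+2}\sup_T|\nabla v|^2\le Ch\int_{-h}^h\int_{T'}|\nabla_xW|^2\,dx\,dy .
\]
Otherwise each point of $T'\cap\Omega$ lies within $Ch$ of $\partial\Omega$, and the subharmonicity of $W^2$ gives
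\[
\int_T|I_hv-v|^2\le4h^d\sup_Tv^2\le Ch\int_{-h}^h\int_{T'\cap\Omega}\frac{W^2}{\dist(x,\partial\Omega)^2}\,dx\,dy .
\]
Sum over the cells, noting that the sets $T'$ have bounded overlap. Then apply Hardy's inequality $\nm{g/\dist(\cdot,\partial\Omega)}_{L^2}\le C\nm{\nabla g}_{L^2}$, valid for $g\in H_0^1(\Omega)$ \cite[Section 1.4.4]{grisvard}, to $g=W(\cdot,y)$. Together with \eqref{cosh}, this yields
\[
\nm{I_hv-v}_{L^2}^2\le Ch\int_{-h}^h\nm{\nabla_xW(\cdot,y)}_{L^2}^2\,dy\le Ch^2\nm{\nabla v}_{L^2}^2.\qedhere
\]
\end{proof}

\end{document}
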